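# Sparse Mixture-of-Experts with Router Biases: Generalization Bounds Logarithmic in Both Total and Active Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sparse Mixture-of-Experts (SMoE) model sends each input to $k$ of its $T$ experts. Zhao et al. (2024) stated a generalization bound for $m$ samples in terms of the Natarajan dimension $d$ of the router's selection masks, with routing term $\sqrt{d(k\log T+\log m)/m}$. The closest later bound keeps the factor $k$ for general routers, charges separately for the gate weights, and pays for all $T$ experts. We show that the original bound is false as stated, and we prove a replacement with a smaller routing term. If the router's logits admit arbitrary additive biases and $k\le T/2$, the generalization error is of order at most
$$\sqrt{\min\{d,T\}}\;\overline{\mathcal R}_m(\mathcal H)+\log(2k)\sqrt{d\log T/m},$$
where $\overline{\mathcal R}_m(\mathcal H)$ is the worst-case Rademacher complexity of one expert. The logits need not be bounded, smooth or parametric: the masks alone control the softmax weights. We further show that (i) the bound is optimal up to the factor $\log(2k)$; (ii) it fails without biases; and (iii) it extends to unseen compositions of skills.

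## 1 Introduction

An SMoE model [15] scores $T$ experts, keeps the best $k$, and averages their outputs with softmax weights. Its expert computation grows with $k$, and its storage grows with $T$. How its sample complexity depends on these two numbers is less clear.

Zhao et al. [16] studied this question for compositional tasks. Let $d$ be the Natarajan dimension of the selection masks, which they assume to be $O(Nd_N)$ for $N$ tasks. For a $C$-Lipschitz loss, their main theorem bounds the generalization error by
$$O\!\left(C\mathcal R_m(\mathcal H)+\sqrt{\frac{dk\log T+d\log(2m)+\log(2/\delta)}{m}}\right).\tag{1}$$
The logarithm of $T$ suggests that large expert pools are statistically cheap. The factor $k$ is the cost of activation in their analysis of optimal sparsity.

However, the proof of (1) replaces the input-dependent gate weights by one fixed vector of the simplex. This step is invalid, and (1) is false (Proposition 3). Ghosh, Nguyen and Rinaldo [7] have since shown, for least squares, that a cost linear in $T$ can be unavoidable. Both papers count selection patterns, which produces the factor $k$. We therefore ask: **Can the dimension of the masks control generalization with only logarithmic dependence on both $T$ and $k$?**

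The answer is yes once the router has bias terms. Our contributions are these:

- We prove a bound whose routing term has $\log T\log^2(2k)$ in place of $k\log T+\log m$. It needs no separate measure of the gate weights, and it pays for $\min\{d,T\}$ experts (Theorem 1).
- We give a lower bound that matches up to $\log(2k)$ (Theorem 2). Without biases, the masks do not control the weights, and the factor $k$ is necessary even for uniform weights (Proposition 3).
- We bound the error on new compositions. When experts read only the content of an input, $O(d\log T\log^2(2k))$ training compositions suffice for fixed accuracy, however complex the experts are (Corollary 4).

## 2 Related Works

**Compositional Generalization.** Schug et al. [14] give conditions under which a modular student identifies the modules of a teacher. The SRAVEN experiments of [16] hold out entire combinations of rules, whereas (1) concerns i.i.d. examples. Corollary 4 treats new combinations through the two-stage sampling model of Baxter [3].

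**Theoretical Understanding of Mixture-of-Experts.** Azran and Meir [2] bound the risk by the complexity of the gate and the sum of the expert complexities. Akretche et al. [1] obtain logarithmic dependence on $T$ for stochastic gates that satisfy local differential privacy. The bound (1) builds on [17]. More recently, Zoubeirou a Mayaki [18] treated transformers with bounded parameters, with a routing cost proportional to $k\log(eT/k)$. He et al. [10] proved oracle bounds for routers learned alongside evolving experts.

The closest work is [7]. For experts and gates that are Lipschitz in $d_e$ and $d_g$ parameters, it bounds the least-squares estimation error by
$$\widetilde O\!\left(\frac{Td_e+d_g}{m}\right)+O\!\left(\frac{d\,(\log m+k\log(eT/k))}{m}\right).$$
It removes the factor $k$ for linear gates and proves a lower bound of order $Td_e/m$. For every router class with biases, we remove $d_g$, replace $T$ by $\min\{d,T\}$, and reduce the dependence on $k$ to $\log^2(2k)$. Like [16], we study uniform convergence for Lipschitz losses, so our result does not imply their $1/m$ rate for squared loss.

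**Proof Techniques.** We use Dudley's chaining and sampling arguments [5], the counting bound of Haussler and Long [9], and Maurer's contraction inequality [12]. Worst-case Rademacher complexities with a square-root factor appear in Foster and Rakhlin [6]. Our recursive splitting of the experts resembles antithetic multilevel Monte Carlo [8]. Our random biases are in the spirit of the Gumbel-max trick. Comparing a random maximum with a sum of largest entries goes back to Kwapień and Schütt [11]. Two of our lower bounds adapt the private-label construction of Daniely et al. [4].

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Compositional Learning.** An input $x\in\mathcal X$ calls for a subset of $N$ skills, and its label $y\in\mathcal Y$ combines their outputs. Our main theorem allows any distribution $\mathcal D$ of $(x,y)$. For an i.i.d. sample $\mathcal S$ of size $m$, put
$$L_{\mathcal S}(f)=\frac1m\sum_i\ell(f(x_i),y_i),\qquad L_{\mathcal D}(f)=\mathbb E\,\ell(f(x),y).$$
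We assume throughout that the suprema we take are measurable. The symbols $O$, $\lesssim$ and $\gtrsim$ hide universal constants only.

**Sparse Mixture-of-Experts.** A vector $u\in\mathbb R^T$ ranks the experts by decreasing $u_j$, with ties going to the smaller index. For $P\subseteq[T]$, let $\operatorname{top}_\lambda(u;P)$ be the set of the first $\lambda$ members of $P$. The mask and the gate are
$$J(u)=\operatorname{top}_k(u;[T]),\qquad a(u)_j=\frac{e^{u_j}\,1\{j\in J(u)\}}{\sum_{l\in J(u)}e^{u_l}}.$$

**Definition 1.** For a class $\mathcal G$ of logit maps $g:\mathcal X\to\mathbb R^T$ and a class $\mathcal H$ of experts, let
$$\mathcal F(T,k)=\Big\{x\mapsto\sum_{j=1}^Ta(g(x))_j\,h_j(x):\ g\in\mathcal G,\ h_1,\dots,h_T\in\mathcal H\Big\}.$$
The mask class is $\mathcal M=\{x\mapsto J(g(x)):g\in\mathcal G\}$. The generalization error is
$$\operatorname{Gap}(\mathcal S)=\sup_{f\in\mathcal F(T,k)}|L_{\mathcal S}(f)-L_{\mathcal D}(f)|.$$

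**Complexity Metrics.**

**Definition 2 (Rademacher complexity).** With independent uniform signs $\sigma_i$, let
$$\mathcal R_m(\mathcal H,\mathcal S)=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i).$$
Its mean over $\mathcal S$ is $\mathcal R_m(\mathcal H)$. Its supremum over all $(x_1,\dots,x_m)\in\mathcal X^m$ is $\overline{\mathcal R}_m(\mathcal H)$.

**Definition 3 (Natarajan dimension).** A class shatters a finite set if two distinct labels can be assigned to each point so that the class realizes every choice between them. The largest size of a shattered set is denoted $\operatorname{NDim}$.

### 3.2 Generalization Error Analysis

**Assumption 1.** If $g\in\mathcal G$ and $b\in\mathbb R^T$, then $g+b\in\mathcal G$. Moreover, $d=\operatorname{NDim}(\mathcal M)$ is finite.

The closure condition is not in [16]. It holds for any network whose last layer has a free bias. Any other class can be handled by adding biases before computing $d$. We write $d_*=\min\{d,T\}$.

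**Assumption 2.** The experts take values in $[0,1]$. The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is $C$-Lipschitz in its first argument.

**Theorem 1.** *Let $1\le k\le T/2$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mathcal S)\le O\!\left(C\sqrt{d_*}\;\overline{\mathcal R}_m(\mathcal H)+C\log(2k)\sqrt{\frac{d\log T}{m}}\right)+\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{2}$$
*In terms of the distribution-dependent complexity, the $O(\cdot)$ term may be replaced by*
$$O\!\left(C\log(2k)\left[d_*\,\mathcal R_m(\mathcal H)+\sqrt{\frac{d\log(Tm)}{m}}\right]\right).\tag{3}$$
*For $T\ge2$ and $T/2<k\le T$, both bounds hold if $d$ is taken to be the largest of the Natarajan dimensions of the top-1, top-2 and top-$k$ mask classes.*

Appendix A contains the proof. A union bound over masks cannot give this result. For example, routers that choose arbitrary logits for each of $d$ tasks have dimension $d$ and produce $\binom Tk^d$ patterns.

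Instead, we use biases to make the router answer smaller questions, such as which $\lambda\le k$ experts of a given subset are best. Splitting the experts recursively expresses the unweighted top-$k$ average through these answers. Random biases then recover the softmax weights exactly.

The factor $d_*$ arises because one router can select only $O(\lambda d)$ different experts in answer to such a question (Lemma 8). In particular, if one router makes every expert its first choice somewhere, then $d>T/6$. This reconciles (2) with the lower bound of [7].

**Theorem 2.** *For all integers $1\le k\le T/2$, $d\ge2$, $p\ge1$ and $m\ge1$, there is an instance satisfying both assumptions, with $C=1$, $\operatorname{NDim}(\mathcal M)\le d$ and $\overline{\mathcal R}_m(\mathcal H)\le\sqrt{p/m}$, such that*
$$\mathbb E\operatorname{Gap}(\mathcal S)\gtrsim\min\left\{1,\sqrt{\frac{d_*p+d\log T}{m}}\right\}.$$

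Thus (2) is optimal up to $\log(2k)$. It is optimal up to constants when $k$ is bounded or the expert term dominates. The next result explains our departures from (1).

**Proposition 3.** *There are instances satisfying Assumption 2, with $C=1$, that have the following properties.*

*(a) For any $d=T$, any $k\le T/2$ and arbitrarily large $m$: Assumption 1 holds, $\mathcal R_m(\mathcal H)\le1/d$, and $\mathbb E\operatorname{Gap}(\mathcal S)\ge1/2$. Hence (1) is false, and the factor $d_*$ in (3) cannot be replaced by $o(d_*)$.*

*(b) Without closure under biases, for any $k\ge2$: the experts are constant, $\operatorname{NDim}(\mathcal M)=0$, and $\operatorname{Gap}(\mathcal S)=1$.*

*(c) Without closure under biases, for any $k\le T/4$ and $d\ge2$: the experts are constant, all active weights equal $1/k$, $\operatorname{NDim}(\mathcal M)\le d$, and*
$$\mathbb E\operatorname{Gap}(\mathcal S)\gtrsim\min\{1,\sqrt{dk\log(T/k)/m}\}.$$

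We now turn to new compositions. Write $x=(I,\tilde x)$, where the composition $I\subseteq[N]$ is independent of the content $\tilde x$. Suppose that experts depend only on $\tilde x$. The router and the label may depend on both parts.

**Corollary 4.** *Draw $n$ i.i.d. compositions, and then $m/n$ conditionally independent examples for each. Under the hypotheses of Theorem 1, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mathcal S)\lesssim C\sqrt{d_*}\;\overline{\mathcal R}_m(\mathcal H)+C\log(2k)\sqrt{\frac{d\log T}{n}}+\sqrt{\frac{\log(4/\delta)}{n}}.$$

Here $L_{\mathcal D}$ uses a fresh composition, which was seen in training with probability at most $n\max_I\mathbb P(I)$. If $d=O(Nd_N)$, as in [16], the number of compositions required is linear in $N$ up to logarithms. Appendix B proves these three results.

### 3.3 Optimal Sparsity Analysis

**Dependence on $k$.** Zhao et al. balance approximation against an estimation error modeled as $\sqrt{dk\log(T/k)/m}$. Proposition 3(c) shows that this cost can occur without biases. With biases, and for a given $d$, changing $k$ within $[1,T/2]$ changes the worst-case error by at most a logarithmic factor. A polynomial penalty for activation can then enter only through growth of $d$ itself.

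**Dependence on $T$.** For a given $d$, the expert term stops growing at $T=d$. Beyond that point, only the factor $\sqrt{\log T}$ in the routing term grows. The logarithmic dependence proposed in [16] therefore survives, at the necessary price of a factor $\sqrt{d_*}$ on the expert term.

## 4 Conclusion

For routers with biases, the Natarajan dimension of the masks controls the selection, the softmax weights and the number of experts that must be paid for. This gives a corrected generalization bound that is logarithmic in both $T$ and $k$. We do not know whether the remaining factor $\log(2k)$ is necessary.

## References

[1] W. Akretche, F. LeBlanc, M. Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.

[2] A. Azran, R. Meir. Data dependent risk bounds for hierarchical mixture of experts classifiers. COLT, 2004.

[3] J. Baxter. A model of inductive bias learning. JAIR, 2000.

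[4] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. JMLR, 2015.

[5] R. M. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.

[6] D. J. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[7] S. Ghosh, H. Nguyen, A. Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

[8] M. B. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[9] D. Haussler, P. M. Long. A generalization of Sauer's lemma. Journal of Combinatorial Theory A, 1995.

[10] S. He, B. Yang, J. Hu, Z. Gao, Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

[11] S. Kwapień, C. Schütt. Some combinatorial and probabilistic inequalities and their application to Banach space theory. Studia Mathematica, 1985.

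[12] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[13] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[14] S. Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.

[15] N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.

[16] J. Zhao, P. Wang, J. Yang, R. Cai, G. Liu, J. Srinivasa, R. R. Kompella, Y. Liang, Z. Wang. Sparse mixture-of-experts for compositional generalization: Empirical evidence and theoretical foundations of optimal sparsity. arXiv:2410.13964, 2024.

[17] J. Zhao, P. Wang, Z. Wang. Generalization error analysis for sparse mixture-of-experts: A preliminary study. arXiv:2403.17404, 2024.

[18] M. Zoubeirou a Mayaki. Generalization and scaling laws for mixture-of-experts transformers. arXiv:2604.09175, 2026.

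## A Complete Proof of the Main Result

Fix points $x_1,\dots,x_m$, and add the constant function 1 to $\mathcal H$ to obtain $\mathcal H_1$. A *feature* is a bounded function $\Phi(u,z)$ of logits $u\in\mathbb R^T$ and expert outputs $z\in[0,1]^T$. Its complexity is
$$\rho(\Phi)=\mathbb E_\sigma\sup_{g\in\mathcal G,\ \mathbf h\in\mathcal H_1^T}\Big|\sum_{i=1}^m\sigma_i\Phi(g(x_i),\mathbf h(x_i))\Big|.$$
Put
$$B=4\sqrt m\,\overline{\mathcal R}_m(\mathcal H)+2,\qquad \mathcal E=\sqrt m\left(B\sqrt{d_*}+\log(2k)\sqrt{d\log T}\right).$$
Biases shatter any single point, so $d\ge1$ and $\mathcal E\ge\sqrt m$. We give the main argument first and its lemmas afterwards.

**Proof of (2) for $k\le T/2$.** By symmetrization, McDiarmid's inequality and scalar contraction [13], with probability at least $1-\delta$,
$$\operatorname{Gap}(\mathcal S)\le2C\mathcal R_m(\mathcal F(T,k))+\sqrt{\log(2/\delta)/(2m)}.$$
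It therefore suffices to prove, on every sample, that
$$\rho\big(\langle a(u),z\rangle\big)\lesssim\mathcal E.\tag{4}$$

Let $U(u,z)=\frac1k\sum_{j\in J(u)}z_j$. Lemma 5 gives $\rho(U)\lesssim\mathcal E$, which settles $k=1$. Assume $k\ge2$ and abbreviate $J=J(u)$. For $\beta\in[0,\infty)^T$, define
$$\Lambda=\max_j(u_j+\beta_j),\qquad w_j=e^{u_j-\Lambda}\in(0,1],\qquad Z=\sum_{j\in J}w_j.\tag{5}$$
We keep $\beta$ fixed until Step 3. All complexity bounds are uniform in $\beta$.

*Step 1: small weights.* For $v>0$, apply Lemma 6 to $\phi(w)=\frac1k1\{w>v\}$. Call the resulting features $\pi_v,\theta_v$, and set
$$\Psi_v=\min\left\{U,\ \frac{\theta_v}{\max\{\pi_v,1/8\}}+8\left(\tfrac14-\pi_v\right)_+\right\}.$$
Lemma 10 gives $\rho(\Psi_v)\lesssim\mathcal E$. We claim that if no $w_j$ equals $v$, then
$$\Psi_v=\frac1k\sum_{j\in J,\ w_j>v}z_j.\tag{6}$$

Let $\nu=|\{j:w_j>v\}|$ and $A=\frac1k\sum_{w_j>v}z_j$. By Lemma 6, $\pi_v=(1+1/k)^{-\nu}$ and $\theta_v=\pi_vA$. The sets $J$ and $\{j:w_j>v\}$ are initial segments of the same ranking, so they are nested. Since $z\ge0$, the right side of (6) is $\min\{U,A\}$. This proves (6) when $\pi_v\ge1/4$.

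If $\pi_v<1/4$, then $\nu>k$, because $(1+1/k)^{-k}\ge1/e$. Hence $A\ge U$. The second entry of the minimum defining $\Psi_v$ is at least $A$ when $\pi_v\ge1/8$, and at least 1 otherwise. So $\Psi_v=U$, and (6) holds again.

Integrating (6) gives
$$\Gamma(u,z):=k\int_0^{4/k}\Psi_v\,dv=\sum_{j\in J}\min\{w_j,4/k\}\,z_j\in[0,4].$$
By Lemma 10, $\rho(\Gamma)\lesssim\mathcal E$.

*Step 2: large weights.* Apply Lemma 6 to $\phi(w)=(w-4/k)_+$, obtaining $\pi,\theta$. Define
$$W_\beta(u,z)=\Big(1-\tfrac14\Gamma(u,\mathbf 1)\Big)\big(\theta(u,z)+\pi(u)\Gamma(u,z)\big)\in[0,5].$$
Lemma 10 gives $\rho(W_\beta)\lesssim\mathcal E$. Moreover,
$$W_\beta(u,z)=\Big(1-\tfrac14\Gamma(u,\mathbf 1)\Big)\,\pi(u)\sum_{j\in J}w_jz_j.\tag{7}$$
Indeed, if some $j\notin J$ has $w_j>4/k$, then so does every member of $J$. In that case $\Gamma(u,\mathbf 1)=4$ and both sides vanish. Otherwise $\theta=\pi\sum_{j\in J}(w_j-4/k)_+z_j$, which gives (7). Consequently,
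$$W_\beta(u,z)=\langle a(u),z\rangle\,W_\beta(u,\mathbf 1).\tag{8}$$

Suppose that $1/4\le Z\le2$. Then $\Gamma(u,\mathbf 1)\le2$, and $w_j\le2/k$ outside $J$. Thus $\pi\ge\exp(-\sum_j\phi(w_j))\ge e^{-2}$, and (7) gives
$$W_\beta(u,\mathbf 1)\ge e^{-2}/8.\tag{9}$$

*Step 3: a random normalization.* Let $e^{\beta_j}=\min\{k,1/V_j\}$, where the $V_j$ are independent and uniform on $(0,1)$. Put $\alpha_j=e^{u_j}/\sum_{l\in J}e^{u_l}$. Then
$$1/Z=\max_j\alpha_j\min\{k,1/V_j\}.$$
Outside $J$ we have $\alpha_j\le1/k$. Therefore
$$\mathbb P(1/Z>4)\le\sum_{j\in J}\alpha_j/4=1/4.$$

The members of $J$ with $\alpha_j\ge1/(2k)$ have total weight at least $1/2$. For any of them, $V_j\le2\alpha_j$ implies $1/Z\ge1/2$. By independence, $\mathbb P(1/Z<1/2)\le e^{-1}$. So for every $u$, the event $1/4\le Z\le2$ has probability greater than $1/3$.

Let $W=\mathbb E_\beta W_\beta$. Then $\rho(W)\lesssim\mathcal E$, and (9) gives $W(u,\mathbf 1)\ge e^{-2}/24>1/200$. By (8),
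$$\langle a(u),z\rangle=\frac{W(u,z)}{\max\{W(u,\mathbf 1),1/200\}}.$$
A final application of Lemma 10 proves (4). ∎

The remaining assertions of Theorem 1 are proved at the end of this appendix. The lemmas use the following terms.

- A pair $(\lambda,P)$ is *admissible* if $1\le\lambda\le k$ and $\lambda\le|P|\le T-k+\lambda$.
- A *query of order $\lambda$* is a map $u\mapsto\operatorname{top}_\lambda(u+b;P)$, with $(\lambda,P)$ admissible and $b\in\mathbb R^T$ fixed.
- A *rule of order $\lambda$* is a map $c:\mathbb R^T\to\{-1,0,1\}^T$ determined by the answers to at most 300 fixed queries of order at most $\lambda$. We require $c(u)$ to be supported in the union of those answers.

Let $c[g]$ be the $m\times T$ matrix with rows $c(g(x_i))$. For any matrix $M$ with rows $M_i$, put
$$\|M\|=\Big(\frac1m\sum_i\|M_i\|_1^2\Big)^{1/2},\qquad X(M)=\sup_{\mathbf h\in\mathcal H_1^T}\Big|\sum_i\sigma_i\langle M_i,\mathbf h(x_i)\rangle\Big|.$$
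The first is a norm, and the second is subadditive in $M$.

**Lemma 5 (Uniform weights).** $\rho(U)\lesssim\mathcal E$.

*Proof. One split.* Let $(\lambda,P)$ be admissible with $\lambda\ge2$. Fix a grouping of $P$ into pairs and at most one leftover element. Label the pairs by distinct nonzero vectors $\omega\in\mathbb F_2^q$, with $q$ minimal, so that $2^q\le T$.

Each $\xi\in\mathbb F_2^q$ defines a split $P=P'\sqcup P''$. Pair $\omega$ sends its first element to $P'$ and its second to $P''$ if $\langle\omega,\xi\rangle=0$, and does the reverse otherwise. The leftover goes to $P''$.

Put $\lambda'=\lfloor\lambda/2\rfloor$ and $\lambda''=\lceil\lambda/2\rceil$. The numbers $|P'|-\lambda'$ and $|P''|-\lambda''$ are nonnegative and sum to $|P|-\lambda$. Hence both children are admissible, and
$$c(u)=\mathbf 1_{\operatorname{top}_\lambda(u;P)}-\mathbf 1_{\operatorname{top}_{\lambda'}(u;P')}-\mathbf 1_{\operatorname{top}_{\lambda''}(u;P'')}$$
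is a rule of order $\lambda$.

Let $A=\operatorname{top}_\lambda(u;P)$. The sets $A\cap P'$ and $A\cap P''$ are initial segments of $P'$ and $P''$. Therefore
$$\|c(u)\|_1=2\big||A\cap P'|-\lambda'\big|\le\big||A\cap P'|-|A\cap P''|\big|+1.$$
We can write
$$|A\cap P'|-|A\cap P''|=\sum_\omega\gamma_\omega(-1)^{\langle\omega,\xi\rangle},$$
where $\omega=0$ represents the leftover. The coefficients lie in $\{-1,0,1\}$, and at most $\lambda$ of them are nonzero. By orthogonality of characters, the mean square of this sum over uniform $\xi$ is at most $\lambda$. Thus $\mathbb E_\xi\|c(u)\|_1^2\le4\lambda$. Averaging over the sample shows that for every $g$, some $\xi$ gives $\|c[g]\|\le2\sqrt\lambda$.

*Recursion.* Given $g$, start at $(k,[T])$ and use such splits until every node has order 1. Then $\mathbf 1_{J(u)}$ is the sum of the rules at the internal nodes and of $k$ leaf rules $\mathbf 1_{\operatorname{top}_1(u;P)}$.

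The tree has depth $t_0=\lceil\log_2k\rceil$. At depth $t<t_0$ there are at most $2^t$ internal nodes, each of order at most $\lambda_t=\lceil k/2^t\rceil\le2k/2^t$.

The tree depends on $g$, but each step chooses among at most $T$ splits and two children. So the internal rules at any one depth belong to a family of size at most $(2T)^{t_0+1}$ that does not depend on $g$. The same holds for the leaf rules.

Apply Lemma 7 with $r=1$ to the leaves and with $r=2\sqrt{\lambda_t}$ at depth $t$. Dividing by $k$ gives
$$\rho(U)\lesssim B\sqrt{d_*m}+\sqrt{m(d+t_0)\log T}+\sum_{t<t_0}\left[\frac{B\sqrt{d_*m}}{\lambda_t^{1/4}}+\sqrt{m\Big(d+\frac{t_0}{\lambda_t}\Big)\log T}\right].$$
Since $\lambda_t\ge2^{t_0-1-t}$, both $\sum_t\lambda_t^{-1/4}$ and $\sum_t\lambda_t^{-1/2}$ are $O(1)$. Finally, $t_0\lesssim\log(2k)$. ∎

**Lemma 6 (Sums from comparisons).** *Let $2\le k\le T/2$, fix $\beta\in[0,\infty)^T$, and define $w$ by (5). Let $\phi:[0,1]\to[0,1]$ be nondecreasing, left-continuous and zero near 0. There are $[0,1]$-valued features $\pi(u)$ and $\theta(u,z)$ with $\rho(\pi),\rho(\theta)\lesssim\mathcal E$ such that*
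$$\pi=\prod_{j=1}^T\frac1{1+\phi(w_j)},\qquad\theta=\pi\sum_{j=1}^T\phi(w_j)z_j$$
*whenever $\phi$ is continuous at every $w_j$.*

*Proof.* We first recover the overall top one and top two experts from queries. Split $[T]$ into blocks of size $\max\{1,\lfloor T/6\rfloor\}$, with the last block possibly smaller. There are between 4 and 11 blocks.

For $\lambda\in\{1,2\}$, let $P$ be a union of $\lambda+1$ blocks. Either $|P|=\lambda+1$ or $\lambda<|P|\le T/2$, so $(\lambda,P)$ is admissible. An expert is in the overall top $\lambda$ exactly when it is in the top $\lambda$ of every such union containing it. Indeed, any $\lambda$ experts that beat it lie with it in one of these unions. Thus $\binom{11}2=55$ queries determine the overall top one, and $\binom{11}3=165$ determine the top two.

Draw independent $Y_j\in(0,1)\cup\{\infty\}$ with
$$\mathbb P(Y_j<w)=\frac{\phi(w)}{1+\phi(w)}\qquad(0\le w\le1).$$
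Also draw an independent uniform $V\in(0,1)$. Put $b_j=\max\{\beta_j,-\log Y_j\}$, and let $j^*$ be the first expert in the ranking by $u+\beta$. Say that $j$ *fires* if $Y_j<w_j$. This is equivalent to $u_j+b_j>\Lambda$. In particular, $j^*$ fires exactly when $b_{j^*}>\beta_{j^*}$.

Define two disjoint events.

- $E_0$: $b_{j^*}=\beta_{j^*}$, and $j^*$ is first in the ranking by $u+b$.
- $E_1$: $b_{j^*}=\beta_{j^*}$, and $j^*$ is second in that ranking. In this case, call the first expert $j'$.

With $\mathbf e_j$ denoting the coordinate vectors, let
$$c^0=1_{E_0}\mathbf e_{j^*},\qquad c^1=1_{E_1}\mathbf e_{j'}+1_{E_0}1\{V\le\phi(e^{-\beta_{j^*}})\}\,\mathbf e_{j^*}.$$
For fixed $(Y,V)$, these are rules of order 2 that use at most $55+55+165$ queries. Their values have $\ell_1$ norm at most 1. Set $\pi=\mathbb E\langle c^0,\mathbf 1\rangle$ and $\theta=\mathbb E\langle c^1,z\rangle$. Lemmas 7 and 10 give the complexity bounds.

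Now suppose that $\phi$ is continuous at every $w_j$. Almost surely $Y_j\ne w_j$ for all $j$. An expert that does not fire then has $u_j+b_j\le\Lambda$. Equality requires $u_j+\beta_j=\Lambda$, and hence $j\ge j^*$. So if $j^*$ does not fire, the experts ahead of it are exactly those that fire.

It follows that $E_0$ says that no expert fires, which gives the formula for $\pi$. Likewise, $E_1$ with $j'=j$ says that only $j\ne j^*$ fires, and this has probability $\pi\phi(w_j)$. The second term of $c^1$ supplies the summand for $j^*$, since $w_{j^*}=e^{-\beta_{j^*}}$. ∎

**Lemma 7 (Complexity of rules).** *Take a family of $K$ rules of order $\lambda\le k$, and let $r\ge1$. Let $\mathcal C$ be the set of matrices $c[g]$ with $c$ in the family, $g\in\mathcal G$ and $\|c[g]\|\le r$. Then*
$$\mathbb E\max_{M\in\mathcal C}X(M)\lesssim B\sqrt{\lambda d_*mr}+r\sqrt{m(\lambda d\log T+\log K)}.$$

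*Proof.* Put $D=\lambda d\log T+\log K$. By Lemma 8(b), every member of $\mathcal C$ has at most $s=900\lambda d_*$ nonzero columns. Its rows have $\ell_1$ norm at most $300\lambda$.

For each rule, take the common refinement of the partitions that Lemma 8(c) gives for its queries. Two routers in one cell give matrices that differ in at most $300\eta m$ rows. Their distance is therefore at most $600\lambda\sqrt{300\eta}$.

For $l\ge1$, take $\eta$ to be a small constant times $4^{-l}\lambda^{-2}$. This yields a $2^{-l}r$-net $\mathcal C_l\subseteq\mathcal C$ with $\log|\mathcal C_l|\lesssim lD$. Put $\mathcal C_0=\{0\}$. Since $\mathcal C$ is finite, each member is a finite sum of links. The link at level $l$ lies in $\mathcal C_l-\mathcal C_{l-1}$ and has norm at most $3\cdot2^{-l}r$.

A link $M$ has integer entries of size at most 2 and at most $2s$ nonzero columns. Its number of nonzero entries is at most $\sum_i\|M_i\|_1\le m\|M\|$. Apply Lemma 9 to each column, and then Cauchy–Schwarz:
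$$\mathbb EX(M)\le2B\sqrt{2sm\|M\|}.$$

Flipping $\sigma_i$ changes $X(M)$ by at most $2\|M_i\|_1$. By bounded differences, $X(M)-\mathbb EX(M)$ is subgaussian with variance proxy $m\|M\|^2$. The maximal inequality for subgaussian variables bounds the expected maximum over level-$l$ links by a constant times
$$B\sqrt{sm\,2^{-l}r}+2^{-l}r\sqrt{mlD}.$$
Summing over $l\ge1$ finishes the proof. ∎

**Lemma 8 (Consequences of biases).** *Let $Q$ be a query of order $\lambda$.*

*(a) The class $\{x\mapsto Q(g(x)):g\in\mathcal G\}$ has Natarajan dimension at most $d$.*

*(b) For each $g$, the set $\bigcup_iQ(g(x_i))$ has at most $(2\lambda+1)d$ elements.*

*(c) For $0<\eta\le1$, the class $\mathcal G$ has a partition into $\exp(O(d\lambda\log T+d\log(e/\eta)))$ cells such that two routers in one cell give different answers at no more than $\eta m$ sample indices.*

*Proof.* By Assumption 1, we may take $Q(u)=\operatorname{top}_\lambda(u;P)$.

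(a) Admissibility provides a set $F\subseteq[T]\setminus P$ of size $k-\lambda$. Add a large positive bias on $F$ and a large negative bias outside $F\cup P$. On any given finite set of inputs, the mask of the resulting router is $F\cup Q(g(x))$. So every set shattered by the answers is shattered by $\mathcal M$.

(b) The claim is clear if $|P|=\lambda$. Otherwise, let $A$ be the union in question. For each $j\in A$, choose a sample point $x^{(j)}$ with $j\in Q(g(x^{(j)}))$, and put
$$N_j=\operatorname{top}_{\lambda+1}(g(x^{(j)});P)\setminus\{j\}.$$
Join $j$ to each member of $N_j\cap A$. The resulting graph has average degree at most $2\lambda$. By Turán's theorem, it has an independent set $I$ with $|I|\ge|A|/(2\lambda+1)$. Note that $N_j\cap I=\emptyset$ for every $j\in I$.

Give any subset $I'\subseteq I$ a very negative bias. At $x^{(j)}$ with $j\in I'$, the answer becomes $N_j$, which omits $j$. At $x^{(j)}$ with $j\in I\setminus I'$, the answer is unchanged and contains $j$. The points $x^{(j)}$, $j\in I$, are therefore distinct and shattered. Part (a) gives $|I|\le d$.

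(c) Take a maximal set of $K$ routers whose answers pairwise differ at more than $\eta m/2$ indices. Assigning each router to a nearest one gives the partition. To bound $K$, we may assume $\log K\ge d$.

Draw $n=\lceil4\eta^{-1}\log K\rceil$ uniform indices, so that $d\le n\le5\eta^{-1}\log K$. A given pair of routers agrees on all of them with probability at most $K^{-2}$. Hence some draw separates all pairs, and Lemma 11 gives $K\le(en/d)^dT^{2\lambda d}$. With $y=(\log K)/d$, this implies
$$y\le\log(5ey/\eta)+2\lambda\log T.$$
Now use $\log y\le y/2$. ∎

**Lemma 9 (One expert on part of the sample).** *If $A\subseteq[m]$ has $n$ elements and $|c_i|\le1$, then*
$$\mathbb E\sup_{h\in\mathcal H_1}\Big|\sum_{i\in A}\sigma_ic_ih(x_i)\Big|\le\min\big\{B\sqrt n,\ 2m\mathcal R_m(\mathcal H,\mathcal S)+2\sqrt n\big\}.$$

*Proof.* The left side is convex and even in each $c_i$, so we may take $c_i=1$. For any bounded set $\mathcal V$ of vectors and any $v_0\in\mathcal V$, centering at $v_0$ and using symmetry gives
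$$\mathbb E\sup_{v\in\mathcal V}|\langle\sigma,v\rangle|\le2\,\mathbb E\sup_{v\in\mathcal V}\langle\sigma,v\rangle+\|v_0\|_2.\tag{10}$$
The left side of the lemma is thus at most $2\psi+2\sqrt n$, where $\psi=\mathbb E\sup_{h\in\mathcal H}\sum_{i\in A}\sigma_ih(x_i)$. By Jensen's inequality, adding points cannot decrease such an expectation. This gives the second bound.

For the first bound, let $n\ge1$ and repeat each point $q=\lfloor m/n\rfloor\ge m/(2n)$ times. A sum of $q$ signs is symmetric and has mean absolute value at least $\sqrt{q/2}$, by Khintchine's inequality. Jensen's inequality over these absolute values gives $m\overline{\mathcal R}_m(\mathcal H)\ge\sqrt{q/2}\,\psi$. Hence $\psi\le2\sqrt{mn}\,\overline{\mathcal R}_m(\mathcal H)$. ∎

**Lemma 10 (Operations on features).**

*(a) $\rho(\mathbb E_\omega\Phi_\omega)\le\mathbb E_\omega\rho(\Phi_\omega)$ if the law of $\omega$ does not depend on $(u,z)$.*

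*(b) $\rho(\Phi(\cdot,\mathbf 1))\le\rho(\Phi)$.*

*(c) Let $\Phi_1,\dots,\Phi_4$ take values in $[0,5]$. If $\varphi:[0,5]^4\to[-L,L]$ is $L$-Lipschitz in the Euclidean norm, then*
$$\rho(\varphi(\Phi_1,\dots,\Phi_4))\le2\sqrt2L\sum_l\rho(\Phi_l)+L\sqrt m.$$

*Proof.* Part (a) is Jensen's inequality. Part (b) holds because $1\in\mathcal H_1$. For (c), combine (10) with Maurer's inequality [12]. It states that for vectors $v_i(t)$ and independent signs $\sigma_{il}$,
$$\mathbb E\sup_t\sum_i\sigma_i\varphi(v_i(t))\le\sqrt2L\,\mathbb E\sup_t\sum_{i,l}\sigma_{il}v_i(t)_l.\qquad∎$$

**Lemma 11 (Haussler and Long [9]).** *A class with at most $L$ labels and Natarajan dimension at most $d$ has at most $\sum_{i\le d}\binom niL^{2i}$ patterns on $n$ points. This is at most $(n+1)^dL^{2d}$, and at most $(en/d)^dL^{2d}$ when $n\ge d$.*

**Proof of the remaining assertions of Theorem 1.** For (3), write $\widehat{\mathcal R}=\mathcal R_m(\mathcal H,\mathcal S)$ and omit the chaining in Lemma 7. The second bound of Lemma 9 gives
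$$\mathbb EX(M)\le2sm\widehat{\mathcal R}+2\sqrt{smr}\qquad(M\in\mathcal C).$$
Lemmas 8(a) and 11 give $\log|\mathcal C|\lesssim\lambda d\log(Tm)+\log K$. One maximal inequality now proves Lemma 7 with $B$ replaced by 1, with $\log T$ replaced by $\log(Tm)$, and with an extra term $\lambda d_*m\widehat{\mathcal R}$.

In Lemma 5, the extra term contributes $O(d_*m\widehat{\mathcal R})$ for each depth and for the leaves. Thus the proof of (4) goes through with
$$\mathcal E=\log(2k)\big(d_*m\widehat{\mathcal R}+\sqrt{md\log(Tm)}\big).$$
Taking the expectation over the sample proves (3).

Finally, $k\le T/2$ was used only to ensure $d\ge1$ and in the block construction of Lemma 6. For larger $k$, declare $(1,[T])$ and $(2,[T])$ admissible as well, and use them in Lemma 6 in place of the blocks. The enlarged $d$ is at least 1, and Lemma 8(a) holds for these two pairs by definition. Parts (b) and (c) follow from (a) as before. ∎

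## B Proofs of the Lower Bounds and the Corollary

All lower bounds use the label $y=0$ and the loss $\ell(\hat y,y)=|\hat y-y|$.

**Proof of Theorem 2.** We give two instances. Applying Lemma 12 below to the one with the larger $V$ proves the theorem.

*The expert term.* Let $\mathcal X=[d]\times[p]$, and let $\mathcal G$ consist of all maps that depend only on the first coordinate. Two points with the same first coordinate always share a mask, so $\operatorname{NDim}(\mathcal M)\le d$.

Let $\mathcal H$ consist of all $\{0,1\}$-valued functions of the second coordinate. If value $l$ occurs $m_l$ times in a sample, then
$$m\mathcal R_m(\mathcal H,\mathcal S)\le\sum_l\sqrt{m_l}\le\sqrt{pm}.$$
For $t\le d_*$, take $g(t,\cdot)=M\mathbf e_t$ and let $M\to\infty$. This approximates every binary function on $V=d_*p\ge2$ points.

*The routing term.* Let $n=\lfloor\log_2T\rfloor$, and assign distinct experts $j_A$ to the subsets $A\subseteq[n]$. The domain consists of $\lfloor d/2\rfloor$ copies of $[n]$. On each copy, with separate parameters, allow the logits
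$$g(i)=b+\tau\,1\{i\in A\}\,\mathbf e_{j_A},\qquad b\in\mathbb R^T,\ \tau\ge0,\ A\subseteq[n].$$
This class is closed under biases.

On one copy, a router produces at most two masks. If they differ, their symmetric difference has two elements, and one of them is $j_A$. Knowing which one determines $A$ and hence the whole pattern. So each pair of masks occurs in at most two nonconstant patterns.

Suppose that three points of one copy were shattered. If their three label pairs contain at least three masks in total, Hall's theorem gives a pattern with three values, which is impossible. Otherwise the three pairs coincide. Shattering then requires six nonconstant patterns on one pair, which is also impossible. Hence $\operatorname{NDim}(\mathcal M)\le2\lfloor d/2\rfloor\le d$.

Let $\mathcal H$ consist of the constants 0 and 1, so that $\overline{\mathcal R}_m(\mathcal H)\le m^{-1/2}$. Set $h_{j_\emptyset}=0$ and all other experts to 1. With $b=M\mathbf e_{j_\emptyset}$ and $\tau=2M$, the output tends to $1_A$ as $M\to\infty$. This approximates every binary function on $V=\lfloor d/2\rfloor n\gtrsim d\log T$ points. ∎

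**Proof of Proposition 3.** (a) Let $x$ be uniform on $[d]\times[0,1]$, and let $\mathcal G$ consist of all functions of the first coordinate, the task. Take $m=dq$ with $q\ge4$. Let $\mathcal H$ consist of the indicators of sets of at most $q$ points. The sample points are almost surely distinct, so $\mathcal R_m(\mathcal H)\le q/m=1/d$.

Every $f$ has $L_{\mathcal D}(f)=0$. Suppose that task $t$ has $n_t$ examples. Routing it to expert $t$ makes $f$ arbitrarily close to 1 on $\min\{q,n_t\}$ of them. Since $\mathbb E\min\{q,n_t\}\ge q-\sqrt q\ge q/2$, the expected gap is at least $1/2$.

In particular, the gap exceeds $1/4$ with probability at least $1/3$. For $\delta=1/4$ and $q\to\infty$, however, (1) tends to $O(1/d)$. This is a contradiction for large $d$. The same argument with $k=1$ gives the claim about (3).

(b) Let $x$ be uniform on $[0,1]$. Allow all measurable logits with $g_j\ge1$ for $j\le k$ and $g_j=0$ for $j>k$. The mask is always $[k]$. Take $h_1=1$ and all other experts equal to 0. The output can be made arbitrarily close to 1 on the sample and to 0 elsewhere.

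(c) Fix a $k$-set $K_*$, and let $n=\lfloor\log_2\binom{T-k}k\rfloor\gtrsim k\log(T/k)$. Assign distinct $k$-sets $K_A$, disjoint from $K_*$, to the subsets $A\subseteq[n]$. On each of $d$ copies of $[n]$, the router chooses a set $A$. Its logits are $\mathbf 1_{K_A}$ on $A$ and $\mathbf 1_{K_*}$ elsewhere, so its active weights are uniform.

At any shattered point, one of the two labels is some $K_A$. That label determines the pattern on the whole copy, so no second point of the copy can belong to the shattered set. Thus $\operatorname{NDim}(\mathcal M)\le d$. Experts equal to 0 on $K_*$ and 1 elsewhere realize every binary function on $dn$ points. Apply Lemma 12. ∎

**Proof of Corollary 4.** Let $L_I(f)$ be the risk conditional on composition $I$, and put $\bar L(f)=\frac1n\sum_tL_{I_t}(f)$. Given the compositions, the examples are independent and $L_{\mathcal S}(f)$ has mean $\bar L(f)$. Symmetrization and McDiarmid's inequality do not require identical distributions, and (4) holds on every sample. Hence $\sup_f|L_{\mathcal S}(f)-\bar L(f)|$ obeys (2).

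Next, $\bar L$ is an average over $n$ i.i.d. compositions with mean $L_{\mathcal D}$. Independence of $I$ and $\tilde x$, Jensen's inequality and scalar contraction give
$$\begin{aligned}\mathbb E_\sigma\sup_f\sum_t\sigma_tL_{I_t}(f)&\le\mathbb E_{\tilde x}\mathbb E_\sigma\sup_f\sum_t\sigma_t\,\mathbb E\big[\ell(f(I_t,\tilde x),y)\mid I_t,\tilde x\big]\\&\le C\,\mathbb E_{\tilde x}\mathbb E_\sigma\sup_f\sum_t\sigma_tf(I_t,\tilde x).\end{aligned}$$
On the points $(I_1,\tilde x),\dots,(I_n,\tilde x)$, every expert is constant. We may therefore apply (4) with the class of constant experts, for which $\overline{\mathcal R}_n\le n^{-1/2}$. The last expression is then $O(C\log(2k)\sqrt{nd\log T})$.

Symmetrization and McDiarmid's inequality over the compositions now bound $\sup_f|\bar L(f)-L_{\mathcal D}(f)|$ by the last two terms of the corollary. Combine the two stages with failure probability $\delta/2$ each. ∎

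**Lemma 12.** *Suppose that $\mathcal F(T,k)$ approximates every binary function on $V\ge2$ points arbitrarily well. Under the uniform distribution on these points,*
$$\mathbb E\operatorname{Gap}(\mathcal S)\ge\tfrac18\min\{1,\sqrt{V/m}\}.$$

*Proof.* Let $\zeta_x$ be the number of occurrences of $x$ minus $m/V$. Approximating $1\{\zeta_x>0\}$ gives $\operatorname{Gap}(\mathcal S)\ge\frac1{2m}\sum_x|\zeta_x|$.

Each $\zeta_x$ is a centered binomial variable with variance $v\ge m/(2V)$ and fourth moment at most $v+3v^2$. Hölder's inequality gives
$$\mathbb E|\zeta_x|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\tfrac12\min\{v,\sqrt v\}\ge\tfrac14\min\{m/V,\sqrt{m/V}\}.$$
Summing over the $V$ points proves the claim. ∎
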